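# Success and Failure of Branching Tableau Search for Modal Logic with Eventualities

Claude

*Autonomous unpublished manuscript*

Branching search over the clausal graph tableaux of Kaminski and Smolka is known to be incomplete. We ask on which formulas it succeeds, and how far success depends on the order in which disjunctions are selected. Deciding whether some order succeeds is NEXPTIME-complete. Deciding whether every order succeeds is EXPSPACE-complete, and $\Pi_2^{\mathrm{EXP}}$-complete if the selection depends only on the current clause. The lower bounds hold for satisfiable formulas with just two subformulas of the form $\Diamond^*t$. With one such subformula, every order succeeds on every satisfiable input. An equivalence-preserving translation, which is linear if subformulas are shared, extends this guarantee to the whole logic without any change to the calculus.

## 1 Introduction

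A backtracking tableau prover makes two kinds of decisions. It selects a disjunction, and it chooses a disjunct. Choices are revised upon failure. Selections are not, since they are supposed to affect only the running time. We study a calculus in which selections affect the answer, and we determine how much power they have.

The logic is K\*, basic modal logic with the star modalities $\Diamond^*$ and $\Box^*$. Its satisfiability problem is EXPTIME-complete [6, 15]. Building on Pratt [15] and on Goré and Widmann [8], Kaminski and Smolka [11] decide K\* with graph tableaux whose nodes are clauses. They close their paper by observing that branching search, which keeps one disjunct per clause, is incomplete for these tableaux: it fails on the satisfiable formula $\Box^*(\Diamond^*p\wedge\Diamond^*\neg p)$. The complete branching systems they mention are organized differently, with prefixes and blocking [2, 5] or with a DNF operator [10].

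The example leaves open where the search fails, whether selections matter, and whether a different calculus is really needed. We answer these questions.

1. It is NEXPTIME-complete whether the search can succeed on a given formula, and EXPSPACE-complete whether it can fail. If selections depend only on the current clause, failure is $\Sigma_2^{\mathrm{EXP}}$-complete. The lower bounds hold for satisfiable formulas whose only diamonds are $\Diamond^*p$ and $\Diamond^*q$ (Theorem 7.3).
2. The search cannot fail on a satisfiable formula with at most one subformula $\Diamond^*t$. Nor can it fail on any satisfiable formula once every $\Diamond^*t$ has been rewritten to $t\vee\Diamond(\Diamond^*t\wedge\Diamond^*t)$ (Section 4).
3. Without such rewriting, a tableau certifying satisfiability may have to keep both disjuncts at exponentially many clauses (Theorem 8.1).

The lower bounds use the switch with which Fortune, Hopcroft, and Wyllie [7] prove the two disjoint paths problem NP-hard. They are also related to first-cycle games, which Aminof and Rubin [1] show to be PSPACE-complete, and to games in which a player is confined to positional strategies [12]. In these games the opponent owns vertices of the graph. Our hard formulas provide no such vertices, since their branches are single paths. The main new ingredient is a switch that is set by the order in which two tautologies $y\vee\neg y$ and $z\vee\neg z$ are selected. It turns selection into universal quantification.

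The positive results adapt the distance argument of [10]. The idea of attending to one eventuality at a time is known from focus games and annotated calculi [13, 3, 9]. We obtain its effect by rewriting the input.

Sections 2 and 3 define tableaux and search trees. Section 4 proves the positive results. We then encode graphs as formulas, construct the switches, and derive the lower bounds. The last section considers tableaux that keep both disjuncts.

## 2 Formulas and Tableaux

We recall the definitions of [11]. **Formulas** are given by

$$s ::= p \mid \neg p \mid s\vee s \mid s\wedge s \mid \Diamond s \mid \Box s \mid \Diamond^* s \mid \Box^* s$$

where $p$ ranges over an infinite set of predicates. They are interpreted in Kripke models, with $\Diamond^*$ and $\Box^*$ referring to the reflexive transitive closure of the transition relation. We abbreviate $\Diamond\Diamond^*t$ to $\Diamond^+t$ and $\Box\Box^*t$ to $\Box^+t$. The formulas $\Diamond^*t$ and $\Diamond^+t$ are the **eventualities** with **goal** $t$. The **universe** $\mathcal F(s)$ is the least set that contains $s$, is closed under subformulas, and contains $\Diamond^+t$ with $\Diamond^*t$ and $\Box^+t$ with $\Box^*t$.

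A **literal** has the form $p$, $\neg p$, $\Diamond t$, or $\Box t$. A **disjunctive formula** is either $t_1\vee t_2$, with **alternatives** $t_1$ and $t_2$, or $\Diamond^*t$, with alternatives $t$ and $\Diamond^+t$. A **clause** is a finite nonempty set of literals and disjunctive formulas, read conjunctively. It is **clashed** if it contains some $p$ together with $\neg p$. An unclashed clause is an **$\alpha$-clause** if it contains only literals, and a **$\beta$-clause** otherwise. The clause $\lfloor s\rfloor$ is defined by

$$\lfloor s\wedge t\rfloor=\lfloor s\rfloor\cup\lfloor t\rfloor,\qquad \lfloor\Box^*s\rfloor=\lfloor s\rfloor\cup\{\Box^+s\},\qquad \lfloor s\rfloor=\{s\}\ \text{ otherwise.}$$

This extends to sets of formulas by union. Let $\mathcal RC=\{t\mid\Box t\in C\}$. There are two kinds of **links** from a clause $C$ to a clause $D$.

- An **$\alpha$-link** $C\binom{\Diamond t}{t}D$ has an $\alpha$-clause $C$ with $\Diamond t\in C$, and $D=\lfloor\mathcal RC\cup\{t\}\rfloor$.
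- A **$\beta$-link** $C\binom uvD$ has a $\beta$-clause $C$, a disjunctive formula $u\in C$ with alternative $v$, and $D=(C\setminus\{u\})\cup\lfloor v\rfloor$. We say that it **expands** $u$.

A $\beta$-link decreases the total size of the disjunctive formulas in the clause. So a path of $\beta$-links is finite and repeats no clause. Every clause reachable from $\lfloor s\rfloor$ is a subset of $\mathcal F(s)$.

A **tableau** is a finite set of clauses and links between them in which all $\beta$-links from one clause expand the same formula. Since a tableau is a set, no clause occurs in it twice.

A **claim** $\varepsilon|C$ consists of a clause $C$ and an eventuality $\varepsilon\in C$. A link $C\binom{\Diamond^*t}{t}D$ **fulfills** the claim $\Diamond^*t|C$. A link $C\binom uvD$ that does not fulfill $\varepsilon|C$ **passes** it to $v|D$ if $u=\varepsilon$, and to $\varepsilon|D$ if $u\ne\varepsilon$ and the link is a $\beta$-link. A **run** for a claim is a path that passes the claim along until its last link fulfills it. These are the runs of [11], with the step from $\Diamond^*t$ to $\Diamond^+t$ spelled out.

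A tableau is **saturated** if it contains all links from its $\alpha$-clauses and at least one link from each of its $\beta$-clauses. It is **evident** if it is saturated, contains no clashed clause, and contains a run for each of its claims.

**Proposition 2.1** ([11, Corollary 6.5]) Every clause of an evident tableau is satisfiable.

## 3 Search Trees

A **fork** of a tableau is a $\beta$-clause with two departing links. A **branch** is a tableau without forks. A **search tree** for $s$ is a finite tree of branches whose root is $\{\lfloor s\rfloor\}$ and whose leaves are saturated. At each inner node $\mathcal B$ one of the following steps is taken.

- A missing link from an $\alpha$-clause of $\mathcal B$ is added. This gives one child.
- For a $\beta$-clause $C\in\mathcal B$ with no departing link, a disjunctive formula $u\in C$ is **selected**. For each alternative $v$ of $u$ there is a child that adds the link $C\binom uvD$.

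The target of a link is added with the link unless it is already present. A search tree is **open** if some leaf is evident, and **closed** otherwise. Open trees represent successful searches. By Proposition 2.1, only satisfiable formulas have them. A tree is **uniform** if the selected formula depends only on $C$. Unrolling a complete tableau, as in [11], yields a uniform tree.

A prover would abandon a branch as soon as it contains a clash or a bad loop, that is, a cycle that passes a claim back to itself. This does not affect the outcome. In a branch, at most one link passes or fulfills a given claim. Hence such a branch extends to no evident branch, while a saturated branch without clashes and bad loops is evident.

A formula can have both open and closed trees. Consider

$$\begin{aligned}
t&:=\Box(\neg p\wedge\neg q)\vee\bigl(\neg p\wedge\neg q\wedge(\Box(p\wedge\neg q)\vee\Box(\neg p\wedge q))\bigr)\\
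s&:=\neg p\wedge\neg q\wedge\Box^*(\Diamond^+p\wedge\Diamond^+q\wedge t)
\end{aligned}$$

After a state satisfying $p$ or $q$, the search arrives at $\lfloor s\rfloor\cup\{\Diamond^*p\}$ and $\lfloor s\rfloor\cup\{\Diamond^*q\}$. If eventualities are selected last, it can head for $p$ from the first clause and for $q$ from the second, and the tree is open. If they are selected first, both clauses must continue with $\lfloor s\rfloor$. A branch can then serve only one of the two goals, and the tree is closed.

We write $\Sigma_2^{\mathrm{EXP}}$ for the class of problems decided in time $2^{n^{O(1)}}$ by alternating machines that make all existential choices before all universal ones, and $\Pi_2^{\mathrm{EXP}}$ for the class of their complements. With unrestricted alternation one obtains EXPSPACE [4].

**Proposition 3.1** Existence of an open search tree is in NEXPTIME. Existence of a closed uniform search tree is in $\Sigma_2^{\mathrm{EXP}}$. Existence of a closed search tree is in EXPSPACE.

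**Proof** Branches have size $2^{O(|\mathcal F(s)|)}$, every step adds a link, and evidence can be checked in time polynomial in the branch. For the first claim, guess the steps that lead to an evident leaf. For the third, choose steps existentially and children universally.

For the second claim, guess a table that selects a formula for every $\beta$-clause over $\mathcal F(s)$. The leaves of any tree that follows the table are exactly the saturated branches that follow the table, contain $\lfloor s\rfloor$, and have all clauses reachable from $\lfloor s\rfloor$. Check universally that none of them is evident. ∎

## 4 Guarding

We call $s$ **focused** if no clause reachable from $\lfloor s\rfloor$ by links contains eventualities with different goals.

**Theorem 4.1** If $s$ is focused and satisfiable, then every search tree for $s$ is open.

**Proof** Let $\delta_t(C)$ be the least $n$ such that, in some model, a state satisfying $C$ reaches a state satisfying $t$ in $n$ transitions. This number exists if $C$ is satisfiable and contains an eventuality with goal $t$.

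We descend the given tree, keeping all clauses satisfiable. Adding an $\alpha$-link preserves this property. Suppose $u\in C$ is selected. Take a model and a state $a$ satisfying $C$. If $C$ contains an eventuality, let $t$ be its goal and take $a$ to realize $\delta_t(C)$. Choose an alternative of $u$ that holds at $a$, preferring $t$ if $u=\Diamond^*t$. The target $D$ of the link holds at $a$ and implies $C$. So $D$ is satisfiable, and $\delta_t(D)=\delta_t(C)$ if $C$ has goal $t$.

The leaf we reach is saturated and has no clash. Suppose some claim with goal $t$ has no run. Then it is passed along an infinite path, all of whose clauses have goal $t$. The path has infinitely many $\alpha$-links, each annotated $\binom{\Diamond^+t}{\Diamond^*t}$.

Between two consecutive $\alpha$-links $\delta_t$ is constant. The constant is positive, since this stretch contains a link annotated $\binom{\Diamond^*t}{\Diamond^+t}$ and we preferred $t$. But if $\delta_t(C)>0$, the second state of a path realizing $\delta_t(C)$ shows that $\delta_t(\lfloor\mathcal RC\cup\{\Diamond^*t\}\rfloor)<\delta_t(C)$. We obtain an infinite decreasing sequence of natural numbers, a contradiction. ∎

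**Corollary 4.2** If $s$ is satisfiable and has at most one subformula of the form $\Diamond^*t$, then every search tree for $s$ is open.

The **guarded form** $s^\circ$ of $s$ is defined by

$$(\Diamond^*t)^\circ:=t^\circ\vee\Diamond(\Diamond^*t^\circ\wedge\Diamond^*t^\circ)$$

and homomorphically in all other cases. The conjunction prevents the new diamond from being an eventuality.

**Theorem 4.3** The formula $s^\circ$ is equivalent to $s$, and $|\mathcal F(s^\circ)|\le5|\mathcal F(s)|$. Every search tree for $s^\circ$ is open if $s$ is satisfiable, and closed otherwise.

**Proof** Equivalence follows by induction on $s$. Each formula $\Diamond^*t\in\mathcal F(s)$ accounts for at most five formulas of $\mathcal F(s^\circ)$, and each other formula for one. By Proposition 2.1 and Theorem 4.1 it remains to show that $s^\circ$ is focused.

Call a formula guarded if it is generated by

$$g::=p\mid\neg p\mid g\vee g\mid g\wedge g\mid\Diamond g\mid\Box g\mid\Box^*g\mid\Diamond(\Diamond^*g\wedge\Diamond^*g)$$

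Then $s^\circ$ is guarded, no guarded formula is an eventuality, and $\lfloor g\rfloor$ consists of guarded formulas. We show that every clause reachable from $\lfloor s^\circ\rfloor$ consists of guarded formulas and at most one eventuality, whose goal is guarded.

A $\beta$-link replaces a guarded formula with guarded formulas, or it replaces $\Diamond^*g$ with $\lfloor g\rfloor$ or $\Diamond^+g$. At an $\alpha$-link from $C$, all formulas in $\mathcal RC$ are guarded, and the diamond contributes either $\lfloor g\rfloor$ or the single formula $\Diamond^*g$. So both kinds of links preserve the property. ∎

## 5 Arenas

For the lower bounds we need formulas that make the search walk through a given graph. Let $X$ be a finite set of predicates containing $p$ and $q$. A **cube** is a map $w:X\to\{0,1,*\}$. A **point** is a cube without the value $*$. A **refinement edge** leads from a cube to a cube obtained by replacing one $*$ with $0$ or $1$. For $x\in X$ we take fresh predicates $x',x''$ and define

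$$\begin{aligned}
x^0&:=\neg x & x^1&:=x & x^*&:=x\vee\neg x\\
\gamma_x^0&:=\neg x'\wedge\neg x'' \quad& \gamma_x^1&:=x'\wedge\neg x''\quad & \gamma_x^*&:=x''
\end{aligned}$$

A truth assignment $\theta$ satisfies exactly one $\gamma_x^i$ for each $x$. These indices $i$ form a cube $\mathrm{next}(\theta)$.

An **arena** $A$ consists of $X$, an initial point $r$, and a propositional formula $\eta$, which may use further predicates. Its **moves** are the pairs $(\theta|_X,\mathrm{next}(\theta))$ with $\theta\models\eta$. We require that no move starts at a point with $p=q=1$. The **graph** of $A$ has the moves and refinement edges as edges and is restricted to the cubes reachable from $r$.

We assume that $\eta$ has no subformula $x^*$ and is a disjunction. This is achieved by writing $\neg x\vee x$ for $x\vee\neg x$ and $\eta\vee\eta$ for $\eta$. Now define

$$\begin{aligned}
g&:=\Diamond^*p\wedge\Diamond^*q\wedge\eta\wedge\bigwedge_{x\in X}\ \bigvee_{i\in\{0,1,*\}}(\gamma_x^i\wedge\Box x^i)\\
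s_A&:=\bigwedge_{x\in X}x^{r(x)}\wedge\Box^*g\\
C_w&:=\{x^{w(x)}\mid x\in X\}\cup\lfloor\Box^*g\rfloor
\end{aligned}$$

Each $C_w$ is a $\beta$-clause, and $\lfloor s_A\rfloor=C_r$.

A **phase** is a path of $\beta$-links that starts at some $C_w$. An unclashed clause $C$ on a phase determines a cube, the **cube of $C$**. It maps $x$ to $*$ if $x^*\in C$, and otherwise to the unique $i\in\{0,1\}$ with $x^i\in C$. The cube of $C_w$ is $w$. No link of a phase introduces a formula $x^*$. So the cube changes only when some $x^*$ is expanded, and then it follows a refinement edge.

**Lemma 5.1** Let a phase end in an $\alpha$-clause $C$ with cube $v$. Then there is a move $(v,w')$ such that $C$ has at least one link and all links from $C$ lead to $C_{w'}$. If the phase has a link annotated $\binom{\Diamond^*p}{p}$, then $v(p)=1$, and likewise for $q$.

**Proof** Let $\theta$ satisfy the propositional literals of $C$. By backward induction, $\theta$ satisfies every propositional formula in every clause of the phase. Thus $\theta\models\eta$ and $\theta|_X=v$. Put $w'=\mathrm{next}(\theta)$.

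For each $x$ the phase adds some $\lfloor\gamma_x^i\wedge\Box x^i\rfloor$, and whenever it does, $\theta\models\gamma_x^i$. It adds no other boxes. Hence $\lfloor\mathcal RC\rfloor=C_{w'}$.

The diamonds of $C$ are among $\Diamond^+p$ and $\Diamond^+q$. One of them is present, since otherwise $p,q\in C$. Their links lead to $C_{w'}$ because $C_{w'}$ already contains $\Diamond^*p$ and $\Diamond^*q$. The last claim holds because $\beta$-links keep literals. ∎

So in a search tree for $s_A$, every clause of a branch has at most one successor. A branch is a path from $C_r$ that grows at its end until it clashes or meets one of its own clauses.

**Lemma 5.2** Let $(v,w')$ be a move, and let $v$ agree with the cube $w$ wherever $w$ is not $*$. There is a rule for choosing alternatives such that, whichever formulas are selected, the phase from $C_w$ ends in an $\alpha$-clause with cube $v$ and successor $C_{w'}$. The rule chooses $p$ for $\Diamond^*p$ if $v(p)=1$, and likewise for $q$.

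**Proof** Let $\theta$ witness the move. For a propositional disjunction, choose an alternative true under $\theta$. Within $\bigvee_i(\gamma_x^i\wedge\Box x^i)$, head for the disjunct with $i=w'(x)$. For $\Diamond^*p$, choose $p$ if $v(p)=1$ and $\Diamond^+p$ otherwise. Treat $\Diamond^*q$ in the same way. All propositional formulas in the clauses of the phase are true under $\theta$. Hence there is no clash and the final cube is $v$. The boxes added are the $\Box x^{w'(x)}$, so the successor is $C_{w'}$. ∎

A search tree for $s_A$ is **direct** if, at every $C_w$ where $w$ is not a point, it selects a formula $x^*$.

**Lemma 5.3** An evident leaf of a direct search tree contains a cycle of clauses. The cubes $w$ with $C_w$ on this cycle form, in the same order, a simple cycle of the graph of $A$. It contains a point with $p=1$ and a point with $q=1$.

**Proof** By Lemma 5.1, every clause of the leaf has exactly one successor. So the leaf has a cycle. The cycle contains an $\alpha$-link and hence some $C_w$.

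If $w$ is not a point, directness implies that the successor of $C_w$ is $C_{w'}$ for a refinement edge $(w,w')$. If $w$ is a point, the phase from $C_w$ and one $\alpha$-link lead to $C_{w'}$ for a move $(w,w')$. The clauses in between have cube $w$ and differ from $C_w$, so none has the form $C_{w''}$. This gives the simple cycle. The runs for $\Diamond^*p|C_w$ and $\Diamond^*q|C_w$ stay on the cycle of clauses, so Lemma 5.1 yields the two points. ∎

**Lemma 5.4** If the graph of $A$ has a closed walk through $r$, a point with $p=1$, and a point with $q=1$, and the walk has at least one edge, then $s_A$ is satisfiable.

**Proof** Take one state for each occurrence of a move in the walk, label it with a witnessing assignment, and connect the states cyclically. After a move $(v,w')$, the next move starts at a point that agrees with $w'$ wherever $w'$ is not $*$. So the state for $(v,w')$ satisfies every $\Box x^{w'(x)}$. Thus $g$ holds everywhere, and $s_A$ holds at a move starting from $r$. ∎

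## 6 Switches

We now build graphs whose simple cycles record truth values. For $i\in\{0,1\}$ we write $\bar\imath=1-i$.

Switch $k$ connects the **terminals** $f_k,f_{k+1},b_k,b_{k+1}$. It has private vertices $c_k^i,d_k^i,e_k^i$ for $i\in\{0,1\}$. We omit the index $k$ on private vertices when it is clear. A switch is either a **choice switch**, which is a variant of the switch in [7], or a **selection switch**. A selection switch has a further vertex $h$ and nine vertices $m^{ij}$ with $i,j\in\{0,1,*\}$. We name four of them:

$$\ell^0:=m^{0*}\qquad\ell^1:=m^{*0}\qquad o^0:=m^{01}\qquad o^1:=m^{10}$$

Figure 1 lists the edges. It also defines a forward and a backward **route** for each **value** $i\in\{0,1\}$.

| | Choice switch | Selection switch |
|---|---|---|
| Common edges | $c^i\to d^{\bar\imath}$, $\ d^i\to f_{k+1}$, $\ d^i\to e^i$, $\ b_{k+1}\to e^i$, $\ e^i\to c^i$ | the same |
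| Further edges | $f_k\to c^i$, $\ c^i\to b_k$ | $f_k\to m^{**}$, $\ m^{00}\to h$, $\ h\to c^i$, $\ c^i\to\ell^i$, $\ o^i\to b_k$, and all edges between $m$-vertices that replace one $*$ with $0$ or $1$ |
| Forward route | $f_k\ c^i\ d^{\bar\imath}\ f_{k+1}$ | $f_k\ m^{**}\ \ell^i\ m^{00}\ h\ c^i\ d^{\bar\imath}\ f_{k+1}$ |
| Backward route | $b_{k+1}\ e^{\bar\imath}\ c^{\bar\imath}\ b_k$ | $b_{k+1}\ e^{\bar\imath}\ c^{\bar\imath}\ \ell^{\bar\imath}\ o^{\bar\imath}\ b_k$ |

Figure 1: Edges and routes of switch $k$, for $i\in\{0,1\}$

We call the edge $d_k^i\to e_k^i$ the **test** $[k=i]$. It is **true** if switch $k$ has value $i$. The two routes for value $i$ are disjoint and avoid both ends of this test.

A **switch graph** consists of switches $1,\dots,L$, the edge $b_1\to f_1$, and a network. The network has vertices called **junctions**, which are $f_{L+1}$, $b_{L+1}$, and any number of new vertices. Each **network edge** leads from a junction or an $e$-vertex to a junction or a $d$-vertex. Given values for the switches, a **passage** is a simple path from $f_{L+1}$ to $b_{L+1}$ made of network edges and true tests.

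**Lemma 6.1** The simple cycles through $f_1$ and $f_{L+1}$ are exactly those obtained by assigning values to the switches and concatenating the forward routes of switches $1,\dots,L$, a passage, the backward routes of switches $L,\dots,1$, and the edge $b_1\to f_1$.

**Proof** Every such concatenation is a simple cycle. Conversely, take a simple cycle through $f_1$ and $f_{L+1}$. Let $F$ be its set of vertices from $f_1$ to $f_{L+1}$ inclusive, and let $B$ be the set of its other vertices. On the cycle, the successor of a vertex in $F\setminus\{f_{L+1}\}$ is in $F$. The predecessor of a vertex in $B$ is in $B$ unless it is $f_{L+1}$, in which case the two are joined by a network edge.

We have $f_1\in F$. We also have $b_1\in B$, since $b_1\to f_1$ is the only edge into $f_1$. Assume $f_k\in F$ and $b_k\in B$ for some $k\le L$. We show that, for some value $i$, the cycle follows the forward route within $F$ and the backward route within $B$.

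*Choice switch.* The successor of $f_k$ is some $c^i\in F$. So the predecessor of $b_k$ is $c^{\bar\imath}\in B$. The successor of $c^i$ cannot be $b_k$, so it is $d^{\bar\imath}$. The predecessor of $c^{\bar\imath}$ cannot be $f_k$, so it is $e^{\bar\imath}$.

*Selection switch.* The successor of $f_k$ is $m^{**}\in F$. The vertices $o^0$ and $o^1$ lead only to $b_k$, and $m^{11}$ leads nowhere, so none of them is in $F$. Hence the cycle continues with $\ell^i,m^{00},h$ for some $i$.

The predecessor of $b_k$ is some $o^j\in B$. The vertices $m^{1*}$ and $m^{*1}$ can be entered only from $m^{**}$, so they are not in $B$. Hence the predecessor of $o^j$ is $\ell^j\in B$. It follows that $j=\bar\imath$ and that the predecessor of $\ell^{\bar\imath}$ is $c^{\bar\imath}\in B$. The successor of $h$ must then be $c^i$. As $\ell^i$ has been visited, the successor of $c^i$ is $d^{\bar\imath}$. The predecessor of $c^{\bar\imath}$ cannot be $h$, so it is $e^{\bar\imath}$.

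In both cases $d^{\bar\imath}\in F$ and $e^{\bar\imath}\in B$, so the cycle does not use the edge between them. Thus $d^{\bar\imath}$ is followed by $f_{k+1}\in F$, and $e^{\bar\imath}$ is preceded by $b_{k+1}\in B$. This completes the induction.

It remains to consider the part from $f_{L+1}$ to $b_{L+1}$. A network edge can enter a private vertex of a switch $k$ with value $i$ only at $d^i$, since $d^{\bar\imath}$ is occupied. The cycle then goes to $e^i$, since $f_{k+1}$ is occupied. From there it takes a network edge, since $c^i$ is occupied. So this part is a passage. ∎

## 7 The Complexity of Branching Search

Let $Q$ be a closed prenex quantified Boolean formula with variables $1,\dots,N$, in the order of quantification, and a CNF matrix with conjuncts $1,\dots,M$, where $N,M\ge1$. A **succinct description** of $Q$ gives $N$ and $M$ in binary and two circuits. One tells whether variable $k$ is universal. The other tells whether conjunct $j$ contains the literal that is true when variable $k$ has value $i$.

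We use the following standard fact. Under polynomial-time reductions, truth of succinctly described formulas is EXPSPACE-hard. It is $\Pi_2^{\mathrm{EXP}}$-hard for the prefix $\forall^*\exists^*$ and NEXPTIME-hard for the prefix $\exists^*$ (see [4, 14]). To obtain this, let an exponential-time alternating machine first write down all its choices and then verify them deterministically. The Cook–Levin CNF for the verification has a succinct description, and its auxiliary variables are quantified existentially and last.

We define a switch graph $G_Q$ with $L=N+2NM$ switches. Switch $k\le N$ represents variable $k$ and is a selection switch exactly if $k$ is universal. The remaining switches are choice switches, indexed by the triples $\langle k,i,j\rangle$ with $k\le N$, $i\in\{0,1\}$, $j\le M$ in lexicographic order. The junctions are $J_0,\dots,J_{N+M}$, where $J_0=f_{L+1}$ and $J_{N+M}=b_{L+1}$. Following [7], we use network edges to join tests into chains.

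- For every $k\le N$ and $i\in\{0,1\}$, a chain leads from $J_{k-1}$ to $J_k$ through the tests
$$[k=i],\ [\langle k,\bar\imath,1\rangle=0],\ \dots,\ [\langle k,\bar\imath,M\rangle=0].$$
- If value $i$ for variable $k$ makes a literal of conjunct $j$ true, a chain leads from $J_{N+j-1}$ to $J_{N+j}$ through the test $[\langle k,i,j\rangle=1]$.

No test lies on two chains.

**Lemma 7.1** Values for the switches $1,\dots,N$ satisfy the matrix of $Q$ if and only if they extend to values for all switches that admit a passage.

**Proof** If the values satisfy the matrix, give $\langle k,i,j\rangle$ the value $1$ exactly if $k$ has value $i$. Then any two consecutive junctions are joined by a chain of true tests.

Conversely, for every conjunct $j$ a passage contains a test $[\langle k,i,j\rangle=1]$ such that value $i$ for $k$ satisfies the conjunct. If $k$ had value $\bar\imath$, the passage would contain $[\langle k,i,j\rangle=0]$ between $J_{k-1}$ and $J_k$. So $k$ has value $i$. ∎

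We represent $G_Q$ as an arena with initial point $f_1$. The set $X$ consists of $p,q,y,z$ and enough predicates to number the vertices in binary. The nine vertices $m_k^{ij}$ of a selection switch share one number and assign $i$ to $y$ and $j$ to $z$. Every other vertex has its own number and assigns $0$ to $y$ and $z$. Only $f_1$ has $p=1$, and only $f_{L+1}$ has $q=1$.

The edges that leave vertices other than points are exactly their refinement edges. All other edges of $G_Q$ are taken as moves. They are recognized by a circuit that can be built in polynomial time from the succinct description. Introducing a predicate for each gate turns the circuit into a formula $\eta$. We write $s_Q$ for the formula of this arena. It is computable in polynomial time.

**Lemma 7.2**

1. The formula $s_Q$ is satisfiable.
2. If $Q$ is true, every search tree for $s_Q$ is open.
3. If $Q$ is false, $s_Q$ has a closed search tree. If moreover the prefix is $\forall^*\exists^*$, it has a closed uniform tree. If the prefix is $\exists^*$, all its search trees are closed.

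**Proof** (1) Follow forward routes from $f_1$ to $f_{L+1}$. Continue with $d_1^0,e_1^0,c_1^0$, then through switch $1$ to $b_1$, and return to $f_1$. Lemma 5.4 applies to this closed walk.

(2) Fix a winning strategy for the existential player of $Q$ and a search tree. We descend the tree while constructing a cycle as in Lemma 6.1. Such a cycle splits into stretches, each consisting of zero or more refinement edges from a cube $w$ to a point $v$, followed by a move $(v,w')$. When the branch arrives at $C_w$, we fix $v$ and $w'$ and use the rule of Lemma 5.2 for the phase from $C_w$. The values of the switches are determined as follows.

- On reaching $f_k$ for an existential variable $k$, we take the value that the strategy gives for the values of $1,\dots,k-1$.
- On reaching $m_k^{**}$ for a universal variable $k$, we fix $v=m_k^{00}$ and $w'=h_k$. The cubes of this phase are $m_k^{**},\ell_k^i,m_k^{00}$, where $i=0$ if $y^*$ is selected before $z^*$ and $i=1$ otherwise. We take $i$ as the value of $k$. It is known before the phase from $C_{h_k}$ begins.
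- On reaching $f_{N+1}$, the values obtained satisfy the matrix. Lemma 7.1 provides the remaining values and a passage.

Every stretch other than those starting at some $m_k^{**}$ has at most one refinement edge. So in all cases the cubes of a phase are the vertices of its stretch from $w$ to $v$.

No vertex is repeated before we return to $f_1$. Hence different phases have no cube in common, and therefore no clause in common. Within a phase no clause repeats. So each $\beta$-clause is new when we reach it, and we are free to choose its link as described.

We arrive at a leaf that is a cycle through $C_{f_1}$ and has no clash. Until it is fulfilled, a claim with goal $p$ is passed along this cycle and enters each later phase as $\Diamond^*p$. It is fulfilled at the latest in the next phase from $C_{f_1}$. The same holds for $q$ and $C_{f_{L+1}}$. So the leaf is evident.

(3) Fix a winning strategy for the universal player. We construct a direct search tree. Suppose a branch reaches $C_{m_k^{**}}$ from $C_{f_k}$ after following forward routes through the switches $1,\dots,k-1$. Apply the strategy to the values of these routes. Select $y^*$ if it answers $0$, and $z^*$ if it answers $1$. All other selections are arbitrary, subject to directness.

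Suppose some leaf is evident. By Lemma 5.3 it yields a simple cycle through $f_1$ and $f_{L+1}$. The initial clause $C_{f_1}$ thus lies on the cycle of the leaf, so the clauses of the leaf were added in the order of this cycle. By Lemma 6.1 the cycle starts with forward routes through all switches and continues with a passage.

If $y^*$ was selected at $C_{m_k^{**}}$, the next vertex is $m_k^{0*}$ or $m_k^{1*}$. Of these only $m_k^{0*}=\ell_k^0$ lies on a forward route, so $k$ has value $0$. In the same way, selecting $z^*$ forces value $1$. The values therefore follow the universal strategy and falsify the matrix. By Lemma 7.1 there is no passage, a contradiction.

For the prefix $\forall^*\exists^*$, the strategy can be taken to be a fixed assignment to the universal variables. The selection at $C_{m_k^{**}}$ then need only depend on $k$, and all other selections can be fixed in advance. For the prefix $\exists^*$, all vertices are points. Every search tree is then direct, and the argument applies to all of them. ∎

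**Theorem 7.3** Given a formula of K\*, it is

1. NEXPTIME-complete whether it has an open search tree,
2. $\Sigma_2^{\mathrm{EXP}}$-complete whether it has a closed uniform search tree,
3. EXPSPACE-complete whether it has a closed search tree.

The lower bounds hold for satisfiable formulas $s_0\wedge\Box^*(\Diamond^*p\wedge\Diamond^*q\wedge t)$ where $s_0$ is propositional and the only modalities in $t$ are unnested occurrences of $\Box$. The first lower bound holds even if the search trees of the input are promised to be all open or all closed.

**Proof** The upper bounds are Proposition 3.1. For the lower bounds, apply Lemma 7.2 to the prefix $\exists^*$, the prefix $\forall^*\exists^*$, and arbitrary prefixes, respectively. The last two reductions are from falsity of $Q$, which is $\Sigma_2^{\mathrm{EXP}}$-hard and EXPSPACE-hard. ∎

**Corollary 7.4** Let a prover determine a search tree for each formula, by any heuristic, and accept if the tree is open. Then the set of accepted formulas is NEXPTIME-hard.

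**Proof** By Lemma 7.2, for the prefix $\exists^*$ the prover accepts $s_Q$ exactly if $Q$ is true. ∎

So unless EXPTIME = NEXPTIME, no optimization that preserves the answers of such a prover can make it run in exponential time, although satisfiability itself can be decided in that time.

## 8 Forks

The formula $\Box^*(\Diamond^*p\wedge\Diamond^*\neg p)$ has an evident tableau with a single fork. One might hope to make branching search complete by allowing a few forks in each branch. This does not work.

**Theorem 8.1** For every $n$ there is a satisfiable formula $s$ of size polynomial in $n$, with $\Diamond^*p$ and $\Diamond^*q$ as its only diamonds, such that every evident tableau containing $\lfloor s\rfloor$ has at least $2^n$ forks.

**Proof** Let $m=2^n$. Take an arena with points $v_0,\dots,v_{m+1}$ numbered in binary, initial point $v_0$, and moves in both directions between $v_i$ and $v_{i+1}$. Let only $v_0$ have $p=1$ and only $v_{m+1}$ have $q=1$. The formula of this arena is satisfiable by Lemma 5.4.

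Consider an evident tableau containing $C_{v_0}$, and let $1\le i\le m$. By Lemma 5.1, a run for $\Diamond^*q|C_{v_0}$ reaches $C_{v_{m+1}}$, and on the way it contains a phase from $C_{v_i}$ followed by a link to $C_{v_{i+1}}$. Similarly, a run for $\Diamond^*p|C_{v_{m+1}}$ contains a phase from $C_{v_i}$ followed by a link to $C_{v_{i-1}}$. Again by Lemma 5.1, the two phases end in different $\alpha$-clauses. So they part at a fork whose cube is $v_i$. Different indices $i$ give different forks. ∎

By Theorem 4.3, the guarded forms of these formulas need no forks at all. Guarding restores completeness and makes the answer independent of the selections, but our argument gives no single-exponential bound on the size of the search tree. We leave open whether backtracking over the branches of a guarded formula can be made worst-case optimal by caching.

## References

[1] B. Aminof and S. Rubin. First-cycle games. *Information and Computation* 254, 2017.

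[2] F. Baader. Augmenting concept languages by transitive closure of roles: An alternative to terminological cycles. *IJCAI*, 1991.

[3] K. Brünnler and M. Lange. Cut-free sequent systems for temporal logic. *Journal of Logic and Algebraic Programming* 76, 2008.

[4] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[5] G. De Giacomo and F. Massacci. Combining deduction and model checking into tableaux and algorithms for converse-PDL. *Information and Computation* 162, 2000.

[6] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18, 1979.

[7] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.

[8] R. Goré and F. Widmann. An optimal on-the-fly tableau-based decision procedure for PDL-satisfiability. *CADE*, 2009.

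[9] D. Hausmann, L. Schröder, and C. Egger. Global caching for the alternation-free μ-calculus. *CONCUR*, 2016.

[10] M. Kaminski and G. Smolka. Terminating tableaux for hybrid logic with eventualities. *IJCAR*, LNCS 6173, 2010.

[11] M. Kaminski and G. Smolka. Correctness of an incremental and worst-case optimal decision procedure for modal logic with eventualities. arXiv:1209.1248, 2012.

[12] O. Kupferman and N. Shenwald. Positional-player games. *MFCS*, 2025.

[13] M. Lange and C. Stirling. Focus games for satisfiability and completeness of temporal logic. *LICS*, 2001.

[14] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[15] V. R. Pratt. A near-optimal method for reasoning about action. *Journal of Computer and System Sciences* 20, 1980.
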